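\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\DReS}{\textsf{DReS}}
\newcommand{\enc}{u_{\mathrm{enc}}}

\title{\DReS{} Revisited: Local Averaging for Two-Sided Error Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The accuracy with which a spline reconstructs a function reflects the smoothness of that function. The main theorem on Dual Reconstruction Smoothing (\DReS), due to Moradi, Jahani-Nezhad, Akbarinodehi and Maddah-Ali, bounds the reconstruction error from below by a fourth derivative and from above by a second derivative. Its proof imports the Gagliardo--Nirenberg inequality for one direction and a spline approximation theorem for the other. We derive both directions from a single elementary estimate: a function is close to any average of its nearby values. The proof takes about a page, imports neither result, and gives explicit constants that do not depend on the output dimension.
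\end{abstract}

\section{Introduction}

One way to make a model smooth is to train it to agree with a smooth reconstruction of itself. In \DReS{}~\cite{dres}, a cubic spline is drawn through a batch of inputs, the model is sampled along this curve, and a second cubic spline is fitted to the samples. The method is supported by a two-sided bound on the error $e$ of the second spline~\cite[Theorem~1]{dres}.

The original proof rests on two separate results. The lower bound comes from a case analysis of the Gagliardo--Nirenberg inequality for derivatives of orders four and five on a bounded interval~\cite{leoni}. The upper bound is quoted from Ragozin~\cite{ragozin}. Both results have classical proofs, but inserting them still leaves two different arguments, each with its own auxiliary facts (Section~\ref{sec:related}).

This note uses one argument for both. A difference quotient of order $m$ is an average of nearby values of the $m$-th derivative, so the next derivative controls the distance between the two. The case $m=4$ gives the lower bound. The cases $m=0$ and $m=1$ give the upper bound, because these quotients of $e$ vanish at the interpolation points.

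\medskip\noindent{\bf Contributions.}
\begin{itemize}
\item \textbf{One lemma for both bounds.} We prove the full theorem from the fundamental theorem of calculus, the triangle inequality in $L^2$, and the definition of the spline. The ingredients are classical, and the contribution is the reduction of the whole theorem to Lemma~\ref{lem:avg}.
\item \textbf{Explicit constants.} The argument treats vector-valued models directly and yields $C_1=2^{-44}$, $C_2=1$ and $C_3=256$. We do not optimize these values.
\item \textbf{Asymptotic scaling.} The same estimate proves \cite[Corollary~1]{dres} and avoids a gap in its original derivation.
\end{itemize}

\section{Preliminaries}

This section fixes notation and recalls the objects of~\cite{dres} that enter the theorem.

\medskip\noindent{\bf Notations.}
Functions take values in $\mathbb{R}^d$ with Euclidean norm $|\cdot|$, and $\|v\|_J$ abbreviates $\|v\|_{L^2(J)}$. For a bounded open interval $J$, the space $H^m(J)$ consists of the $C^{m-1}$ functions $v$ for which $v^{(m-1)}$ is absolutely continuous and $v^{(m)}\in L^2(J)$. Up to changes on null sets, these are exactly the functions with an $m$-th weak derivative in $L^2(J)$.

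\subsection{Reconstruction Setup}

Let $\Omega=(-1,1)$. Take disjoint sets of encoding points $\alpha_1<\dots<\alpha_B$ and decoding points $\beta_1<\dots<\beta_N$ in $\Omega$, with $N\ge2$ so that the spline below is uniquely defined. Put
\[
\beta_0=-1,\qquad \beta_{N+1}=1,\qquad
\Delta_\beta=\max_{0\le j\le N}(\beta_{j+1}-\beta_j).
\]
The encoding and decoding points together cut $\Omega$ into open intervals $J_0,\dots,J_{B+N}$ of lengths $\delta_0,\dots,\delta_{B+N}$.

The encoder $\enc$ is a spline that passes through the batch at the encoding points, and $f_\theta$ is the model. They enter the analysis only through the composition
\[
g:=f_\theta\circ\enc:\Omega\to\mathbb{R}^d .
\]

\subsection{Natural Cubic Splines}

The \DReS{} surrogate, written $\widetilde f_\theta$ in~\cite{dres} and $s$ here, is the natural cubic spline that interpolates $g$ at the decoding points:
\begin{equation}\label{eq:spline}
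s=\operatorname*{argmin}\bigl\{\|v''\|_\Omega:\ v\in H^2(\Omega),\ v(\beta_j)=g(\beta_j)\text{ for }1\le j\le N\bigr\}.
\end{equation}
It is a polynomial of degree at most three on each $J_k$. Indeed, perturbing $s$ by a smooth function $\varphi$ compactly supported in $J_k$ gives $\int s''\cdot\varphi''=0$, so $s^{(4)}=0$ there. The reconstruction error is $e:=g-s$.

\section{Local Averaging}

We first describe the idea (Section~\ref{sec:idea}) and then state the results (Section~\ref{sec:results}).

\subsection{Error Bounds via Local Averages}\label{sec:idea}

Let $v\in H^1(J)$ and $r>0$. Call a measurable function $u:J\to\mathbb{R}^d$ an \emph{$r$-average of $v$} if, for every $t\in J$, the vector $u(t)$ is the mean of $v$ under some probability measure on $J\cap[t-r,t+r]$. The measure may vary arbitrarily with $t$ and may be a point mass. Lemma~\ref{lem:avg} shows that every such $u$ satisfies $\|v-u\|_J\le2r\|v'\|_J$. We use this three times:
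\[
\begin{array}{c|c|c|c}
\text{interval} & v & u & r\\ \hline
J_k & e^{(4)} & \text{fourth difference quotient of $e$ with step $\pm h$} & 4h\\
\Omega & e & 0 & \Delta_\beta\\
\Omega & e' & 0 & 2\Delta_\beta
\end{array}
\]
The freedom in the choice of measure accommodates both the endpoints of the interval and the uneven spacing of the decoding points.

\subsection{Theoretical Guarantees}\label{sec:results}

The following is \cite[Theorem~1]{dres} with numerical constants.

\begin{theorem}\label{thm:main}
Let $R>0$, and suppose that $g\in H^5(J_k)$ with $\|g^{(5)}\|_{J_k}\le R$ for every $k$. Then
\begin{align}
\|g-s\|_\Omega^2&\ \ge\ 2^{-44}\sum_{k=0}^{B+N}
\min\left\{\frac{\|g^{(4)}\|_{J_k}^8}{R^8},\ \delta_k^8\right\}\|g^{(4)}\|_{J_k}^2,
\label{eq:lower}\\
\|g-s\|_\Omega^2&\ \le\ 256\,\Delta_\beta^4\,\|g''\|_\Omega^2 .
\label{eq:upper}
\end{align}
\end{theorem}

In \eqref{eq:upper}, $g''$ is the weak derivative on all of $\Omega$, and the right side is $+\infty$ if $g\notin H^2(\Omega)$. This matches~\cite{dres}, whose proof takes $g\in H^2(\Omega)$. The bound would be false for a derivative taken piece by piece: $g(t)=|t-\alpha_1|$ is affine on every $J_k$, yet differs from the $C^1$ function $s$.

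For evenly spread decoding points, the bounds take the form of \cite[Corollary~1]{dres}. Here $g^{(4)}$ is taken piece by piece, as in \eqref{eq:lower}.

\begin{corollary}[Asymptotic scaling]\label{cor:main}
Fix $g$, the encoding points, and constants $\underline\Delta,\overline\Delta>0$. Suppose that for each $N$ the hypothesis of Theorem~\ref{thm:main} holds and $\underline\Delta/N\le\beta_{j+1}-\beta_j\le\overline\Delta/N$ for $0\le j\le N$. Then, for all sufficiently large $N$,
\[
\frac{2^{-44}\,\underline\Delta^8}{N^8}\,\|g^{(4)}\|_\Omega^2
\ \le\ \|g-s\|_\Omega^2\ \le\
\frac{256\,\overline\Delta^4}{N^4}\,\|g''\|_\Omega^2 .
\]
\end{corollary}

Both proofs appear in Appendix~\ref{app:proofs}. The derivation of the corollary in~\cite{dres} asserts that, for large $N$, the minimum in the lower bound is attained by its second entry on every decoding interval free of encoding points. This can fail near a zero of $g^{(4)}$. For $g(t)=t^5$ and fixed $R$, the first entry has order $N^{-12}$ on such intervals within $O(1/N)$ of the origin, while the second has order $N^{-8}$. Our derivation does not compare the two entries.

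\section{Related Work}\label{sec:related}

We know of no proof of Theorem~\ref{thm:main} as a whole other than that of~\cite{dres}. We therefore also compare with the proofs that can be assembled from the literature on each half.

\medskip\noindent{\bf Intermediate Derivatives.}
Inequality \eqref{eq:additive} below is a known inequality of Landau--Kolmogorov type. Nirenberg's route~\cite{nirenberg}, written out by Fiorenza et al.~\cite{ffrs}, combines a local second-order estimate, a covering argument and induction on the order. Castro~\cite{castro} gives several short proofs for first and second derivatives of compactly supported functions, whereas \eqref{eq:lower} involves orders four and five with no boundary conditions. The closest argument to ours is the direct one of DeVore and Lorentz~\cite[Chapter~2, Theorem~5.6]{dl}, which recovers the derivatives from Taylor expansions by solving a Vandermonde system; see also~\cite{balazard}. Only the next-to-highest derivative matters here, and one explicit difference quotient isolates it without an expansion or a linear system.

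Replacing a derivative by a difference quotient and then tuning the step is an old idea, going back to Landau~\cite{landau} and developed by Stechkin~\cite{stechkin}. Identity \eqref{eq:difference} is the classical formula for iterated Steklov means, and Lemma~\ref{lem:avg} is the usual error estimate for such means, stated for arbitrary measures. Reversing the step on half of the interval is also a standard device.

\medskip\noindent{\bf Lower Bounds for Piecewise Polynomials.}
Lin, Xie and Xu~\cite{lxx} prove lower bounds with the rate in Corollary~\ref{cor:main} for general finite element spaces. They introduce an interpolant of one degree higher, bound its error, and apply an inverse inequality for polynomials. To reach \eqref{eq:lower} in this way, one must also subdivide each $J_k$ at a suitable scale. In our proof the scale is a free real parameter, and no auxiliary polynomial or subdivision is needed.

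\medskip\noindent{\bf Upper Bounds for Splines.}
Estimates such as \eqref{eq:upper} go back to Ahlberg, Nilson and Walsh~\cite{anw} and to Schultz and Varga~\cite{sv}, with refinements by Schultz~\cite{schultz}. The classical proof finds zeros of $e'$ by Rolle's theorem, applies a Wirtinger inequality between consecutive zeros of $e$ and of $e'$, and uses the orthogonality of $e''$ and $s''$. It gives better constants than ours. We keep its passage from $e$ to $e'$ to $e''$, but obtain both steps from the lemma already used for the lower bound.

\section{Conclusion}

Both sides of the \DReS{} theorem follow from comparing a function with its local averages. The proof also shows what each side asks of the decoder. The lower bound holds for every function that is cubic on each $J_k$, whether or not it interpolates $g$. The upper bound holds for every interpolant $s\in H^2(\Omega)$ with $\|s''\|_\Omega\le\|g''\|_\Omega$, whether or not it is piecewise cubic.

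\appendix
\section{Proofs of Main Results}\label{app:proofs}

\begin{lemma}\label{lem:avg}
If $v\in H^1(J)$ and $u$ is an $r$-average of $v$, then $\|v-u\|_J\le2r\,\|v'\|_J$.
\end{lemma}

\begin{proof}
Extend $v'$ by zero outside $J$. For $t,x\in J$ with $|x-t|\le r$,
\[
|v(t)-v(x)|\le\int_{-r}^{r}|v'(t+y)|\,dy .
\]
Averaging over $x$ gives the same bound for $|v(t)-u(t)|$. Now take the $L^2(J)$ norm in $t$ and use Minkowski's integral inequality: each translate of $v'$ has norm at most $\|v'\|_J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Recall that $e=g-s$.

\medskip\noindent\textbf{Part 1: The Lower Bound \eqref{eq:lower}.}
Fix $J=J_k$ and let $0<h\le\delta_k/16$. For $t\in J$, step toward the midpoint: put $\sigma=h$ on the left half of $J$, midpoint included, and $\sigma=-h$ on the right half. Then $t+4\sigma\in J$. Since $e^{(4)}=g^{(4)}$ on $J$, four applications of the fundamental theorem of calculus, with $t$ and $\sigma$ fixed, give
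\begin{equation}\label{eq:difference}
u(t):=\int_{[0,1]^4}g^{(4)}\bigl(t+\sigma(y_1+y_2+y_3+y_4)\bigr)\,dy
=\frac1{h^4}\sum_{i=0}^4(-1)^i\binom4i\,e(t+i\sigma).
\end{equation}
The integral shows that $u$ is a $4h$-average of $g^{(4)}$. The sum shows that $u$ has $L^2$ norm at most $16h^{-4}\|e\|_J$ on each half of $J$. By the triangle inequality and Lemma~\ref{lem:avg},
\begin{equation}\label{eq:additive}
A:=\|g^{(4)}\|_J\ \le\ 32\,h^{-4}\|e\|_J+8h\,\|g^{(5)}\|_J .
\end{equation}
If $A>0$, choose $h=\frac1{16}\min\{A/R,\delta_k\}$. The last term is then at most $A/2$, so
\[
\|e\|_J\ \ge\ \frac{h^4A}{64}\ =\ 2^{-22}\min\{A/R,\delta_k\}^4A .
\]
The resulting bound is trivial if $A=0$. Squaring and summing over $k$ proves \eqref{eq:lower}.

\medskip\noindent\textbf{Part 2: The Upper Bound \eqref{eq:upper}.}
We may assume $g\in H^2(\Omega)$. Then $g$ is admissible in \eqref{eq:spline}, so $\|s''\|_\Omega\le\|g''\|_\Omega$ and $\|e''\|_\Omega\le2\|g''\|_\Omega$.

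Given $t\in\Omega$, let $a$ be a nearest point among $\beta_1,\dots,\beta_N$, and let $b$ be adjacent to $a$ in that list. Then $|a-t|\le\Delta_\beta$ and $|b-t|\le2\Delta_\beta$, while interpolation gives
\[
e(a)=0,\qquad \frac1{b-a}\int_a^b e'(x)\,dx=0 .
\]
Thus the zero function is a $\Delta_\beta$-average of $e$ and a $2\Delta_\beta$-average of $e'$. Applying Lemma~\ref{lem:avg} twice,
\[
\|e\|_\Omega\ \le\ 2\Delta_\beta\|e'\|_\Omega\ \le\ 8\Delta_\beta^2\|e''\|_\Omega\ \le\ 16\Delta_\beta^2\|g''\|_\Omega .
\]
Squaring proves \eqref{eq:upper}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The upper bound is \eqref{eq:upper} with $\Delta_\beta\le\overline\Delta/N$.

For the lower bound, note that the piecewise derivatives $g^{(4)}$ and $g^{(5)}$ are elements of $L^2(\Omega)$ that do not depend on $N$. We may assume $\|g^{(4)}\|_\Omega>0$. Put $h=\underline\Delta/(16N)$, and let $G_N$ be the union of those intervals $(\beta_j,\beta_{j+1})$ that contain no encoding point. Each of them is some $J_k$ with $\delta_k\ge16h$, so \eqref{eq:additive} applies to it. The triangle inequality in $\ell^2$ gives
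\[
\|g^{(4)}\|_{G_N}\ \le\ 32\,h^{-4}\|e\|_\Omega+8h\,\|g^{(5)}\|_\Omega .
\]
As $N\to\infty$, the last term tends to zero. The left side tends to $\|g^{(4)}\|_\Omega$, because $\Omega\setminus G_N$ has measure at most $B\overline\Delta/N$. Hence $32h^{-4}\|e\|_\Omega\ge\frac12\|g^{(4)}\|_\Omega$ for all large $N$. Substituting the value of $h$ and squaring gives the claim.
\end{proof}

\end{document}
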